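# Sharp V-cycle estimates for non-matching planar multi-patch Isogeometric Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-patch Isogeometric Analysis, non-matching spline spaces can be coupled by an interior penalty method. If a multigrid solver uses Galerkin coarse-grid matrices, the fine-grid penalty acts on all levels. We ask how the V-cycle then depends on the way in which the spaces fail to match. We consider the planar Poisson problem, maximally smooth splines of fixed degrees and refinement by bisection. The smoother is sufficiently damped, solves exactly on edges and vertices, and is applied a bounded number of times. We bound the condition number from both sides by explicit functions of the interface knots, and we determine its upper growth exponent for every such discretization. If the degrees $p$ and $p+1$ are combined, it grows like $h^{-1/(2p+3)}$, so the solver is not robust in the grid size $h$. For equal degrees, the behavior depends on Diophantine properties of the knots. For two patches of degree $p$ whose initial interface grids are $\{0,1\}$ and $\{0,\xi,1\}$, the V-cycle is robust if and only if $\xi$ is rational. We also find the exact growth for Gauss-Seidel smoothing.

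## 1. Introduction

Isogeometric Analysis (IgA) [11] discretizes boundary value problems with splines on a parameterized domain. Most domains consist of several patches, and it is convenient to choose the degree and the grid of each patch independently. The patches can then be coupled by the symmetric interior penalty discontinuous Galerkin (SIPG) method [2, 12, 16].

Building on [10, 15], Takacs [17] proposed multigrid solvers for these discretizations. Their coarse-grid matrices are Galerkin products, so level $\ell$ out of $L$ is over-penalized by the factor $2^{L-\ell}$. Their smoother treats the unknowns on both sides of an edge as one block. The theory in [17] concerns the W-cycle. It needs full elliptic regularity and at least of the order of $2^{L-\ell}$ smoothing steps on level $\ell$. The experiments, in contrast, use the V-cycle with one smoothing step on patches of degrees $p$ and $p+1$, and they are reported as robust in the grid size.

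Maximally smooth splines of degrees $p$ and $p+1$ have only polynomials in common, so an over-penalized coarse grid can hardly move such an interface. Splines of equal degree on unrelated grids have little more in common, but some of their knots nearly coincide. This leads to the question of the present paper: *which properties of the two trace spaces decide whether the V-cycle is robust, and how fast does it deteriorate otherwise?*

We answer it for planar domains, fixed degrees, bisected grids and a bounded number of sufficiently damped smoothing steps. No elliptic regularity is needed. Theorem 4 bounds the condition number $\kappa_L$ from both sides in terms of the knots, and Theorem 5 evaluates these bounds. Typical cases are listed below, with $h=2^{-L}$. Each entry is both an upper and a lower bound up to constants.

| Discretization | $\kappa_L$ |
|---|---|
| matching on all interfaces | $1$ |
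| equal degrees, nested interface grids, a mismatch at an interior vertex | $\log^2 h$ |
| degree $p$, one interface, initial grids $\{0,1\}$ and $\{0,1/\sqrt2,1\}$ | $h^{-1/(2p+4)}$ |
| patches of degree $p$ and patches of degree $p+1$ | $h^{-1/(2p+3)}$ |

With Gauss-Seidel smoothing alone, $\kappa_L$ grows like $h^{-1}/|\log h|$ in all these cases (Theorem 2).

Uniform multigrid estimates for interior penalty finite elements are known for a variable V-cycle [9] and for sufficiently many smoothing steps [5]. Antonietti, Sarti and Verani [1] give level-dependent upper bounds and experiments for inherited coarse forms. Locking of penalty couplings is a familiar problem of discretization, see [8] for a remedy in IgA. Closest to our approximation argument is [16], where traces are approximated on an auxiliary coarser grid and the error bound contains a small power of the penalty parameter. We are not aware of earlier matching bounds for the V-cycle in this setting, or of a link between its rate and the arithmetic of the knots. The abstract part of our proof is standard subspace correction theory [4, 18, 19].

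Section 2 introduces the discretization. Sections 3 and 4 treat the Gauss-Seidel smoother and the smoothers of [17], respectively. Section 5 classifies the interfaces, and Section 6 concludes. All proofs are collected in the Appendix.

## 2. Model problem and SIPG discretization

We consider the Poisson equation with homogeneous Dirichlet conditions on a bounded, connected Lipschitz domain $\Omega\subset\mathbb R^2$. It consists of $K\ge2$ non-overlapping patches $\Omega_k=G_k(\widehat\Omega)$, where $\widehat\Omega=(0,1)^2$.

**Assumption 1.** Each $G_k$ is bi-Lipschitz and has bounded second derivatives. The closures of two patches are disjoint, or share one vertex, or share one edge, called an interface. On each interface, the two parameterizations agree up to orientation.

We identify each patch with $\widehat\Omega$ and each edge with $(0,1)$. For a finite set $X\subset(0,1)$ of knots, $S_p(X)$ denotes the $C^{p-1}$ splines of degree $p\ge1$. On each patch and in each direction, we fix a degree and an arbitrary initial knot set. The grid of level $\ell$ results from bisecting all knot spans $\ell$ times. We put $h_\ell:=2^{-\ell}$. Let $\widetilde V_\ell$ be the space of patch-wise tensor-product splines of level $\ell$, without continuity between the patches. Let $V_\ell$ be the subspace of functions that vanish on the edges in $\partial\Omega$. The finest level is $L\ge1$.

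With $[\cdot]$ and $\{\cdot\}$ denoting jump and average on the union $\Gamma$ of the interfaces, the SIPG form is
$$
(u,v)_A:=\sum_{k=1}^K(\nabla u,\nabla v)_{L_2(\Omega_k)}-([u],\{\partial_nv\})_{L_2(\Gamma)}-([v],\{\partial_nu\})_{L_2(\Gamma)}+\frac{\sigma}{h_L}([u],[v])_{L_2(\Gamma)} .
$$
As in [17], this form is used on all levels.

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $L$ and of the level and scale indices. We write $a\eqsim b$ if also $b\lesssim a$. Constants may depend on the geometry, the degrees, the initial knots, $\sigma$ and the parameters of the smoother.

The following norms are taken in parameter coordinates. $\|v\|$ and $\|\nabla v\|$ are patch-wise $L_2$-norms. $\|v\|_\partial$ is the $L_2$-norm over all patch boundaries, which counts both sides of each interface. $\|[v]\|$ is the $L_2$-norm over $\Gamma$. For univariate functions, $\|\cdot\|$ is the norm of $L_2(0,1)$. We fix $\sigma$ so large that, as in [16, Theorem 8],
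$$
\|v\|_A^2\eqsim\|\nabla v\|^2+h_L^{-1}\|[v]\|^2\qquad\text{for all }v\in V_L. \tag{1}
$$

## 3. Multigrid solvers with Gauss-Seidel smoothers

Pre-smoothing on level $\ell\ge1$ changes the error $e\in V_L$ to $F_\ell e$, where $e-F_\ell e\in V_\ell$. On level $0$ we solve exactly, so $I-F_0$ is the $A$-orthogonal projection onto $V_0$. Post-smoothing is the $A$-adjoint of pre-smoothing. The V-cycle therefore has the error propagation operator $F^*F$, where $F:=F_0F_1\cdots F_L$. We measure its quality by
$$
\kappa_L:=\big(1-\|F^*F\|_A\big)^{-1}.
$$
Thus the convergence rate is $1-1/\kappa_L$. If $V_0\ne\{0\}$, then $\kappa_L$ is also the condition number of the system preconditioned by one V-cycle. Throughout, $\nu$ is a fixed bound on the number of pre-smoothing steps per level.

A Gauss-Seidel sweep minimizes the energy successively along all B-splines in $V_\ell$, in any order. It was observed in [17] that this smoother performs poorly for SIPG. The precise statement is as follows.

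**Theorem 2.** *Let Assumption 1 hold, and let pre-smoothing consist of between $1$ and $\nu$ Gauss-Seidel sweeps on each level. Then $\kappa_L\eqsim2^L/L$, whether or not the spaces match.*

## 4. Multigrid with piece-wise and hybrid smoothers

Following [17], we group the B-splines in $V_\ell$ into pieces $T$:

- The piece of a vertex $z$ contains the B-splines of all adjacent patches that do not vanish at $z$.
- The piece of an interface contains the remaining B-splines of both patches that do not vanish on it.
- The other B-splines of a patch form its interior piece.

Each $w\in V_\ell$ splits uniquely as $w=\sum_Tw_T$. We define a scalar product by
$$
\|w\|_{B_\ell}^2:=\tau^{-1}\sum_T\|w_T\|_{\ell,T}^2,
$$
where $\|\cdot\|_{\ell,T}:=\|\cdot\|_A$ for vertices and interfaces. A *piece-wise step* replaces the error $e$ by $e-d$, where $d\in V_\ell$ solves $(d,w)_{B_\ell}=(e,w)_A$ for all $w\in V_\ell$.

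**Assumption 3.** On interior pieces, $\|\cdot\|_{\ell,T}$ is induced by a scalar product, and $\|w_T\|_{\ell,T}\eqsim h_\ell^{-1}\|w_T\|$. The fixed damping parameter $\tau$ is so small that $\|w\|_A\le\|w\|_{B_\ell}$ on $V_\ell$. On each level, pre-smoothing consists of at most $\nu$ piece-wise steps and Gauss-Seidel sweeps, including at least one piece-wise step.

Such a $\tau$ exists by the triangle and inverse inequalities. The condition on the interior pieces holds for scaled mass matrices and for the Jacobi smoother. On uniform grids, it holds for the subspace corrected mass smoother, see [10, Theorem 3 and Section 4.2]. So Assumption 3 covers that smoother and the hybrid smoother of [17], cf. also [14], provided they are sufficiently damped.

Now we quantify the mismatch. Let an interface have the trace spaces $S_p(X_\ell)$ and $S_q(Y_\ell)$, labeled once and for all such that $p\le q$. For a knot $x\in X_\ell$ and an open interval $I\subset(0,1)$, define
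$$
\epsilon_\ell(x):=\begin{cases}1&\text{if }p<q,\\ h_\ell^{-1}\operatorname{dist}(x,Y_\ell\cup\{0,1\})&\text{if }p=q,\end{cases}
\qquad
\Lambda_\ell(I):=\sum_{x\in X_\ell\cap I}\epsilon_\ell(x)^{-2}\in[0,\infty].
$$
We say that level $\ell\ge j$ *resolves the scale* $j$ if
$$
2^{(2p+2)(\ell-j)}\,\Lambda_\ell(I)\ge2^{L-j} \tag{2}
$$
holds for every interface, with its own $p$, and for every $I$ of length $h_j$. Since the grids are nested, we have $\epsilon_{\ell+1}(x)\le2\epsilon_\ell(x)$ and
$$
\Lambda_\ell(I)\le4\Lambda_{\ell+1}(I). \tag{3}
$$
So, if a level resolves a scale, all finer levels do. For $0\le j\le L$, let $\ell_j$ be the smallest level in $\{j,\dots,L-1\}$ that resolves the scale $j$. Put $\ell_j:=L$ if there is none. Define
$$
R_j:=2^{\ell_j-j},\qquad R:=\max_{0\le j\le L}R_j .
$$
Informally, a feature of size $h_j$ must span $R_j$ grid cells before both patches can reproduce it with an acceptable jump. The interface piece is only one cell thick, so it reduces such a feature inefficiently.

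Finally, we call an interior vertex *pinned* if, on some interface ending there, the two degrees or the lengths of the two adjacent initial knot spans differ. Let $\chi:=1$ if there is a pinned vertex, and $\chi:=0$ otherwise.

**Theorem 4.** *Under Assumptions 1 and 3,*
$$
R+\chi L^2\;\lesssim\;\kappa_L\;\lesssim\;R+\chi\sum_{j=0}^L(1+j)R_j .
$$
*In particular, $\kappa_L\eqsim R$ if no vertex is pinned.*

Apart from the lower bound $\chi L^2$, the initial knots enter these constants only through the length of the shortest knot span and through the constants in (1) and Assumption 3. The theorem is therefore also meaningful for a fixed $L$ and nearly matching knots.

## 5. Dependence on the degrees and the knots

A *segment* $J$ of an interface is a non-empty intersection of an initial knot span $(x_0,x_0+\lambda)$ of $X_0$ with an initial knot span $(y_0,y_0+\lambda')$ of $Y_0$. Its *ratio* is $\alpha:=\lambda/\lambda'$. We call $J$ *commensurable* if $p=q$, the ratio is rational, and $J$ contains a common knot of $X_\ell$ and $Y_\ell$ for some $\ell$.

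The irrationality exponent $\mu(\alpha)\in[2,\infty]$ of an irrational $\alpha$ is the supremum of all $\mu$ for which $|\alpha-r/n|<n^{-\mu}$ has infinitely many solutions. The number $\alpha$ is *badly approximable* if $|\alpha-r/n|\ge cn^{-2}$ for all fractions and some $c>0$. This holds for all quadratic irrationals. Define
$$
\gamma_J:=\begin{cases}0&\text{if $J$ is commensurable},\\[1mm]
\left(2p+3+\dfrac1{\mu(\alpha)-1}\right)^{-1}&\text{if $p=q$ and $\alpha$ is irrational},\\[2mm]
(2p+3)^{-1}&\text{otherwise},\end{cases}
\qquad\gamma:=\max_J\gamma_J,
$$
where the maximum is taken over all segments of all interfaces.

**Theorem 5.** *Under Assumptions 1 and 3,*
$$
\limsup_{L\to\infty}\frac{\log\kappa_L}{\log(1/h_L)}=\gamma .
$$
*Moreover, the following statements hold.*

*(a) If $\gamma=0$, then $\kappa_L\eqsim1+\chi L^2$.*

*(b) If $\gamma$ is attained on a segment with $p<q$, then $\kappa_L\eqsim h_L^{-1/(2p+3)}$.*

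*(c) If every segment that attains $\gamma$ has $p=q$ and a badly approximable ratio, then $\kappa_L\eqsim h_L^{-1/(2p+4)}$.*

*(d) In all cases, $\kappa_L\lesssim h_L^{-1/(2p_{\min}+3)}$, where $p_{\min}$ is the smallest degree on the interfaces.*

**Corollary 6.** *Under Assumptions 1 and 3, the V-cycle converges uniformly in $L$ if and only if all segments are commensurable and no vertex is pinned.*

We give three examples.

*Mixed degrees.* Let some patches have degree $p$ and the others degree $p+1$, as in the non-matching experiments of [17]. Then (b) applies, and no fixed number of smoothing steps gives robustness. For $p=2$, the growth law corresponds to a factor $2^{1/7}$ per level in $\kappa_L$, or about five percent per level in $\sqrt{\kappa_L}$. This is hard to detect on a few levels, and we do not claim that it explains the tabulated iteration counts.

*Nested grids.* Let four squares of equal degree meet at a vertex, and let one of them be refined once more than the others. All segments are commensurable, but the vertex is pinned. Hence $\kappa_L\eqsim L^2$.

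*One additional knot.* Take two squares of degree $p$ with $X_0=\{\xi\}$ and $Y_0=\emptyset$. The ratios are $\xi$ and $1-\xi$, and there is no interior vertex. If $\xi$ is rational, then $\kappa_L\eqsim1$. If $\xi=1/\sqrt2$, then $\kappa_L\eqsim h_L^{-1/(2p+4)}$. Almost every $\xi$ has $\mu(\xi)=2$, and every value in $[2,\infty]$ is an irrationality exponent [7]. So $\gamma=1/(2p+4)$ for almost every $\xi$, and every $\gamma\in[1/(2p+4),1/(2p+3)]$ occurs.

## 6. Conclusions and outlook

For the planar discretizations considered here, edge blocks reduce the growth of the V-cycle condition number from $h^{-1}/|\log h|$ to at most $h^{-1/(2p_{\min}+3)}$. They remove it exactly when the degrees agree, the grids are commensurable and no vertex is pinned. Adding Gauss-Seidel sweeps does not change these orders.

Our constants depend on the degrees and on the number of patches, and we have not treated three dimensions. If pinned vertices are present, the two bounds in Theorem 4 may differ by a factor of at most $CL^2$. They agree in cases (a)–(c) of Theorem 5.

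## Appendix

We use the following standard facts on splines over quasi-uniform grids, cf. [3]. For $w\in\widetilde V_\ell$, we have the inverse inequalities
$$
h_\ell\|\nabla w\|+h_\ell\|w\|_{L_\infty}+h_\ell^{1/2}\|w\|_\partial\lesssim\|w\|,\qquad h_\ell^{1/2}\|\nabla w\|_\partial\lesssim\|\nabla w\|. \tag{4}
$$
The B-spline basis is $L_2$-stable on the patches and on their edges. In particular,
$$
\|w\|^2\eqsim h_\ell\|w\|_\partial^2\quad\text{if $w\in\widetilde V_\ell$ has no component in the patch interiors.} \tag{5}
$$
The broken Friedrichs inequality and the trace theorem give $\|v\|+\|v\|_\partial\lesssim\|v\|_A$ on $V_L$. The patch-wise $L_2(\widehat\Omega)$-projections $\Pi_\ell$ onto $\widetilde V_\ell$ satisfy the multilevel estimate [6, 13]
$$
\sum_{\ell\ge0}h_\ell^{-2}\|v-\Pi_\ell v\|^2\lesssim\|\nabla v\|^2\quad\text{for all patch-wise $H^1$-functions }v. \tag{6}
$$
Finally, for $u\in H^1_0(\Omega)$, let $u_L\in V_L$ be $\Pi_Lu$ with its coefficients on the edges in $\partial\Omega$ set to zero. The usual approximation and trace estimates, together with (1), (4) and (5), give
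$$
\|u_L\|_A+h_L^{-1/2}\|u-u_L\|_\partial\lesssim\|\nabla u\|. \tag{7}
$$

Let $\|w\|_{D_\ell}^2:=\sum_i\|w_i\|_A^2$, where $w=\sum_iw_i$ is the splitting into multiples of single B-splines. For $w\in V_\ell$, we have
$$
\|w\|_{D_\ell}^2\eqsim h_\ell^{-2}\|w\|^2+h_L^{-1}\|w\|_\partial^2, \tag{8}
$$
$$
\|w\|_{B_\ell}^2\eqsim h_\ell^{-2}\|w\|^2+h_L^{-1}\|[w]\|^2+h_L^{-1}\sum_z\|[w_z]\|^2, \tag{9}
$$
where $z$ runs over the vertices. Indeed, (8) follows from (1) and the stability of the basis. For (9), note that a vertex or interface component $w_T$ lives in one layer of cells, so $\|\nabla w_T\|\eqsim h_\ell^{-1}\|w_T\|$. The jumps of the interface components have disjoint supports and add up to $[w]-\sum_z[w_z]$. Comparing (8) and (9) gives $\|w\|_{B_\ell}\lesssim\|w\|_{D_\ell}$.

For $\ell\ge1$, let $\|\cdot\|_{(\ell)}$ denote $\|\cdot\|_{D_\ell}$ in the setting of Theorem 2, and $\|\cdot\|_{B_\ell}$ under Assumption 3. Let $\|\cdot\|_{(0)}:=\|\cdot\|_A$. In all cases,
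$$
\|w\|_A+h_\ell^{-1}\|w\|\lesssim\|w\|_{(\ell)}\qquad\text{for }w\in V_\ell .
$$
For a linear functional $f$ on $V_L$, let $\|f\|_{(\ell),*}$ be its norm on $(V_\ell,\|\cdot\|_{(\ell)})$, and let $\|f\|_{A,*}$ be its norm on $(V_L,\|\cdot\|_A)$. We identify $e\in V_L$ with the functional $(e,\cdot)_A$.

The first two lemmas are variants of known subspace correction estimates [4, 18, 19].

**Lemma 7.** *For all $e\in V_L$ and $0\le\ell\le L$,*
$$
\|e-F_\ell e\|_{(\ell)}^2+\|e\|_{(\ell),*}^2\lesssim\|e\|_A^2-\|F_\ell e\|_A^2 .
$$

*Proof.* The case $\ell=0$ is clear. Consider a single step that changes the error from $e'$ to $e'-d$.

A piece-wise step lowers the squared energy norm by $2\|d\|_{B_\ell}^2-\|d\|_A^2\ge\|d\|_{B_\ell}^2$. The norm of $e'$ dual to $\|\cdot\|_{B_\ell}$ equals $\|d\|_{B_\ell}$.

A Gauss-Seidel sweep lowers it by $\|d\|_{D_\ell}^2\gtrsim\|d\|_{B_\ell}^2$. It satisfies $(e',w_i)_A=\sum_{m\le i}(d_m,w_i)_A$, and only boundedly many of these terms are non-zero. So the norm of $e'$ dual to $\|\cdot\|_{D_\ell}$ is $\lesssim\|d\|_{D_\ell}$.

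In both settings, each of the at most $\nu$ steps thus lowers the squared energy norm by $\gtrsim\|d\|_{(\ell)}^2$. This bounds $\|e-F_\ell e\|_{(\ell)}$. For at least one step, $\|e'\|_{(\ell),*}\lesssim\|d\|_{(\ell)}$. The difference $e-e'$ is the sum of the earlier corrections, and $\|e-e'\|_{(\ell),*}\lesssim\|e-e'\|_A\lesssim\|e-e'\|_{(\ell)}$. This bounds $\|e\|_{(\ell),*}$. ∎

**Lemma 8.** *(a) Every linear functional $f\neq0$ on $V_L$ satisfies*
$$
\kappa_L\gtrsim\|f\|_{A,*}^2\Big/\sum_{\ell=0}^L\|f\|_{(\ell),*}^2 .
$$
*(b) Suppose that for each $v\in V_L$ with $\|v\|_A=1$ there are $v_\ell\in V_\ell$ with $v_L=v$ such that, with $v_{-1}:=0$ and $w_\ell:=v_\ell-v_{\ell-1}$,*
$$
\Phi:=\sum_{\ell=0}^L\big(\|w_\ell\|_{(\ell)}^2+h_L^{-1}\|[v_\ell]\|^2\big)\le\Phi_0 .
$$
*Then $\kappa_L\lesssim\Phi_0$.*

*Proof.* For $e\in V_L$, put $e_{L+1}:=e$, $e_\ell:=F_\ell e_{\ell+1}$, $d_\ell:=e_{\ell+1}-e_\ell$ and $\Delta:=\|e\|_A^2-\|Fe\|_A^2$. Then $\kappa_L=\sup_e\|e\|_A^2/\Delta$, and Lemma 7 gives
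$$
\sum_\ell\big(\|d_\ell\|_{(\ell)}^2+\|e_{\ell+1}\|_{(\ell),*}^2\big)\lesssim\Delta. \tag{10}
$$

(a) Let $e$ represent $f$. Since $Fe=e-\sum_\ell d_\ell$, we have
$$
\Delta\le2\sum_\ell f(d_\ell)\lesssim\Delta^{1/2}\Big(\sum_\ell\|f\|_{(\ell),*}^2\Big)^{1/2}.
$$
Together with $\|e\|_A=\|f\|_{A,*}$, this shows the claim.

(b) Take $e=v$. From $v=e_{\ell+1}+\sum_{m>\ell}d_m$, we obtain
$$
1=\sum_\ell(e_{\ell+1},w_\ell)_A+\sum_m(d_m,v_{m-1})_A .
$$
By (10), the first sum is $\lesssim(\Delta\Phi)^{1/2}$. In $(d_m,v_{m-1})_A$, the two terms that contain $[v_{m-1}]$ are $\lesssim h_L^{-1/2}\|[v_{m-1}]\|\,\|d_m\|_A$ by (1) and (4). In the other two terms, insert $v_{m-1}=\sum_{\ell<m}w_\ell$. In parameter coordinates, the volume term has Lipschitz coefficients. Integrating it by parts on the cells of level $\ell$ and using inverse inequalities gives
$$
\Big|\sum_k(\nabla d_m,\nabla w_\ell)_{L_2(\Omega_k)}\Big|+\big|([d_m],\{\partial_nw_\ell\})_{L_2(\Gamma)}\big|
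\lesssim h_m^{-1/2}h_\ell^{-3/2}\|d_m\|\|w_\ell\|
\lesssim2^{(\ell-m)/2}\|d_m\|_{(m)}\|w_\ell\|_{(\ell)} .
$$
Summation yields $1\lesssim(\Delta\Phi)^{1/2}$. ∎

The next lemma determines the distance between the two trace spaces. For $a\in S_p(X_\ell)$, let $c_x(a)$ be the jump of $a^{(p)}$ at $x$, so that $a^{(p+1)}=\sum_xc_x(a)\delta_x$ in the sense of distributions. Put
$$
\Theta(a):=h_\ell^{2p+1}\sum_{x\in X_\ell}\epsilon_\ell(x)^2c_x(a)^2 .
$$

**Lemma 9.** *Let $a\in S_p(X_\ell)$. Every $b\in S_q(Y_\ell)$ satisfies $\Theta(a)\lesssim\|a-b\|^2$. Conversely, some $b\in S_q(Y_\ell)$ with the same end values as $a$ satisfies $\|a-b\|^2\lesssim\Theta(a)$.*

*Proof.* Write $h=h_\ell$. For $x\in X_\ell$, let $y$ be a nearest point of $Y_\ell\cup\{0,1\}$. Choose $\delta>0$, independent of $\ell$, such that all knot spans have length at least $2\delta h$. Let $\phi_0\in C_c^\infty(-\delta,\delta)$ equal $1$ near $0$, and set
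$$
\phi(t):=\phi_0\Big(\frac{t-x}h\Big)\Big(\frac{t-y}h\Big)^{\max\{1,\,q-p\}} .
$$
The support of $\phi$ lies in $(0,1)$ and contains no knots other than $x$ and possibly $y$. Since $\phi(y)=0$, we have
$$
\Big|\int_0^1(a-b)\,\phi^{(q+1)}\,dt\Big|=|c_x(a)\,\phi^{(q-p)}(x)|\ge\epsilon_\ell(x)\,h^{p-q}\,|c_x(a)| .
$$
Moreover, $\|\phi^{(q+1)}\|\lesssim h^{-q-1/2}$, and the supports for different $x$ are disjoint. The Cauchy-Schwarz inequality gives the first claim.

For the second claim, let $b:=Pa$, where $P$ is a local quasi-interpolation projector onto $S_q(Y_\ell)$ whose first and last coefficient functionals are the end values [3]. On each knot span $\omega$, it satisfies $\|Pg\|_{L_\infty(\omega)}\lesssim\|g\|_{L_\infty(\widetilde\omega)}$, where $\widetilde\omega\supset\omega$ is an interval of length $\lesssim h$. On $\widetilde\omega$, the spline $a$ is a polynomial of degree at most $p$ plus boundedly many terms $c_x(a)(t-x)_+^p/p!$. Each $(t-x)_+^p$ differs there by $\lesssim\epsilon_\ell(x)h^p$ from an element of $S_q(Y_\ell)$. That element is $0$ if $p<q$, and $(t-y)_+^p$ if $p=q$. Hence
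$$
\|a-Pa\|_{L_\infty(\omega)}\lesssim h^p\sum_{x\in X_\ell\cap\widetilde\omega}\epsilon_\ell(x)|c_x(a)| .
$$
Squaring, integrating and summing over $\omega$ finishes the proof. ∎

To construct approximations with small jumps, we average splines with few, randomly selected knots. The selection favors knots that nearly have a partner on the other side.

**Lemma 10.** *Let level $\ell$ resolve the scale $j$. For each interface and each $g\in H^1(0,1)$, there are $a\in S_p(X_\ell)$ and $b\in S_q(Y_\ell)$ with the same end values as $g$ such that*
$$
h_\ell^{-1}\|g-a\|^2+h_L^{-1}\|a-b\|^2\lesssim2^{\ell-j}\,h_j\|g'\|^2 .
$$

*Proof.* Let $H:=h_j$ and $I_i:=((2i-1)H,2iH)$ for $1\le i<2^{j-1}$. There are no such intervals if $j\le1$. By (2), each $I_i$ contains a knot of $X_\ell$. In each $I_i$, select one knot at random, taking $x$ with probability $\pi_x:=\epsilon_\ell(x)^{-2}/\Lambda_\ell(I_i)$. If $\Lambda_\ell(I_i)=\infty$, select a fixed knot with $\epsilon_\ell(x)=0$ instead. Put $\pi_x:=0$ for knots that are never selected. By (2), all knots satisfy
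$$
\pi_x\,\epsilon_\ell(x)^2\le(H/h_\ell)^{2p+2}\,h_L/H. \tag{11}
$$

The selected knots form a grid with spans between $H$ and $3H$. Let $s$ be the Schoenberg approximation of $g$ of degree $p$ on this grid. Its B-spline coefficients are the values of $g$ at the Greville points, and those of $s'$ are difference quotients of $g$. So $s$ has the end values of $g$, and $\|g-s\|+H\|s'\|\lesssim H\|g'\|$. An inverse inequality yields
$$
\sum_xc_x(s)^2\lesssim H^{1-2p}\|g'\|^2 .
$$
Let $a:=\mathbb Es\in S_p(X_\ell)$. It has the end values of $g$, and $\|g-a\|\lesssim H\|g'\|$. Since $c_x(s)=0$ unless $x$ is selected, the Cauchy-Schwarz inequality gives $c_x(a)^2\le\pi_x\,\mathbb E\,c_x(s)^2$. With (11), we obtain
$$
\Theta(a)\lesssim h_\ell^{2p+1}(H/h_\ell)^{2p+2}(h_L/H)\,H^{1-2p}\|g'\|^2=(h_L/h_\ell)\,H^2\|g'\|^2 .
$$
Lemma 9 provides $b$. ∎

**Lemma 11.** *Let $v\in V_L$ with $\|v\|_A=1$, and let $\widetilde v_j:=\Pi_jv$. There are $\eta_j\ge0$ with $\sum_{j=0}^L\eta_j^2\lesssim1$ such that, for $0\le j\le L$,*
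$$
h_j^{-1}\|v-\widetilde v_j\|+h_j^{-1/2}\big(\|v-\widetilde v_j\|_\partial+\|[v]\|\big)+h_j^{1/2}\|\nabla\widetilde v_j\|_\partial\lesssim\eta_j,
\qquad\|\widetilde v_j\|_{L_\infty}^2\lesssim1+j .
$$

*Proof.* Put $\widetilde v_{-1}:=0$ and $\beta_i:=h_i^{-1}\|\widetilde v_i-\widetilde v_{i-1}\|$. By (6) and the Friedrichs inequality, $\sum_i\beta_i^2\lesssim1$. Define
$$
\eta_j:=\sum_{i=0}^L2^{-|i-j|/2}\beta_i+h_j^{-1/2}\|[v]\| .
$$
Young's convolution inequality and (1) give $\sum_j\eta_j^2\lesssim1$. Now write $v-\widetilde v_j$ and $\widetilde v_j$ as sums of the differences $\widetilde v_i-\widetilde v_{i-1}$, and apply (4) to each term. In particular, $\|\widetilde v_j\|_{L_\infty}\lesssim\sum_{i\le j}\beta_i\lesssim(1+j)^{1/2}$. ∎

**Proof of Theorem 4.**

*Step 1: the upper bound.* Let $v$, $\widetilde v_j$ and $\eta_j$ be as in Lemma 11, and put $\zeta_j^2:=\eta_j^2+\chi(1+j)$.

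Near an end point of an interface, both traces of $\widetilde v_j$ are polynomials on an interval of length $\eqsim h_j$. So their end values differ by $\lesssim h_j^{-1/2}\|[\widetilde v_j]\|\lesssim\eta_j$. Likewise, the end values on an edge in $\partial\Omega$ are $\lesssim\eta_j$ in modulus. The patches around a vertex are connected through interfaces. Hence all patch-wise values of $\widetilde v_j$ at a vertex agree up to $C\eta_j$, and they are $O(\eta_j)$ at boundary vertices.

Put $g_j(z):=0$ at boundary vertices and at pinned vertices. At every other vertex, let $g_j(z)$ be one of the patch-wise values of $\widetilde v_j$. In all cases, $g_j(z)$ differs from these values by $\lesssim\zeta_j$. On each interface, define $g_j$ as one of the traces of $\widetilde v_j$, corrected by multiples of $(1-t/h_j)_+$ and $(1-(1-t)/h_j)_+$ so that it takes the values $g_j(z)$. On $\partial\Omega$, put $g_j:=0$. Lemma 11 yields
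$$
h_j^{-1}\|v-g_j\|_\partial^2+h_j\|g_j'\|_\partial^2\lesssim\zeta_j^2. \tag{12}
$$

For $\ell<L$, we now prescribe the traces of $v_\ell$. They vanish on $\partial\Omega$. If $\ell<\ell_0$, they vanish on all interfaces as well. Otherwise, let $j=j(\ell)$ be the largest index with $\ell_j\le\ell$. Then $j<L$, level $\ell$ resolves the scale $j$, and $\ell<\ell_{j+1}$. On each interface, we take the two traces that Lemma 10 provides for $g_j$. These data agree at the corners of each patch. We obtain $v_\ell\in V_\ell$ from $\widetilde v_\ell$ by replacing its boundary coefficients accordingly. By (5) and Lemma 11,
$$
h_\ell^{-2}\|v-v_\ell\|^2\lesssim\eta_\ell^2+h_\ell^{-1}\|v-v_\ell\|_\partial^2 .
$$
Lemma 10, (12) and $\|v\|_\partial\lesssim1$ therefore give
$$
h_\ell^{-2}\|v-v_\ell\|^2+h_L^{-1}\|[v_\ell]\|^2\lesssim\eta_\ell^2+\begin{cases}2^\ell&\text{if }\ell<\ell_0,\\2^{\ell-j(\ell)}\zeta_{j(\ell)}^2&\text{otherwise.}\end{cases} \tag{13}
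$$
The sum of $2^{\ell-j}$ over all $\ell<\ell_{j+1}$ is at most $2R_{j+1}$. So the sum of (13) over $\ell<L$ is bounded by a constant times
$$
R_0+\sum_{j<L}R_{j+1}\zeta_j^2\lesssim R+\chi\sum_{j=0}^L(1+j)R_j=:\Phi_0 .
$$

Put $v_L:=v$. It remains to consider the vertex terms in (9). For $\ell<L$, the function $w_\ell=v_\ell-v_{\ell-1}$ has a single value at each vertex, and this value is zero at boundary vertices and at pinned vertices. At any other vertex, the two corner B-splines on each adjacent interface have the same trace. Hence $[(w_\ell)_z]=0$ for all $z$. For $\ell=L$, the vertex terms are $\lesssim h_L^{-2}\|w_L\|^2$ by the stability of the basis. Finally, $\|v_0\|_A^2\lesssim1+\|v-v_0\|^2+h_L^{-1}\|[v_0]\|^2$. Thus $\Phi\lesssim\Phi_0$, and Lemma 8(b) applies.

*Step 2: the lower bound $R$.* Since $\kappa_L\ge1$, we may assume that $R$ exceeds a suitable constant. Choose $j$ with $R_j=R$, and put $\ell:=\ell_j-1$, $H:=h_j$ and $N:=2^{\ell-j}=R/2$. Level $\ell$ does not resolve the scale $j$. So there are an interface and an interval $I=(t_0,t_0+H)$ with
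$$
N^{2p+2}\Lambda_\ell(I)<H/h_L. \tag{14}
$$
Let $a_w$ denote the trace of $w$ from the side with the knots $X_\ell$. Fix $0\ne\phi\in C_c^\infty(0,1)$, and define
$$
\psi(t):=\phi^{(p+1)}\Big(\frac{t-t_0}H\Big),\qquad f(w):=\frac1H\int_0^1a_w\psi\,dt. \tag{15}
$$
For $w\in V_m$, integration by parts gives
$$
f(w)=\pm H^p\sum_{x\in X_m\cap I}c_x(a_w)\,\phi\big((x-t_0)/H\big).
$$
If $m\le\ell$, the Cauchy-Schwarz inequality, Lemma 9, (1), (3) and (14) yield
$$
\|f\|_{(m),*}^2\lesssim H^{2p}\Lambda_m(I)\,h_m^{-2p-1}h_L\le2^{-(2p-1)(\ell-m)}N^{2p+1}\Lambda_\ell(I)\frac{h_L}H\le\frac{2^{m-\ell}}N .
$$
If $m>\ell$, then $f(w)^2\lesssim H^{-1}\|w\|_\partial^2$ and (4) yield $\|f\|_{(m),*}^2\lesssim h_m/H=2^{\ell-m}/N$. Hence $\sum_m\|f\|_{(m),*}^2\lesssim1/R$.

Let $u:=\psi(t)(1-s/H)_+$ on the two adjacent patches, where $s$ is the parameter distance from the interface, and let $u:=0$ elsewhere. Then $u\in H^1_0(\Omega)$, $\|\nabla u\|\lesssim1$ and $f(u)=\|\phi^{(p+1)}\|^2>0$. By (7), we have $\|u_L\|_A\lesssim1$ and $|f(u-u_L)|\lesssim(h_L/H)^{1/2}\le R^{-1/2}$. So $\|f\|_{A,*}\gtrsim1$ for large $R$, and Lemma 8(a) gives $\kappa_L\gtrsim R$.

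*Step 3: the lower bound $L^2$.* Let $z$ be pinned by an interface, on which it has the parameter $t=0$. The traces of the two corner B-splines are
$$
\big(1-t/(\lambda h_\ell)\big)_+^p\quad\text{and}\quad\big(1-t/(\lambda'h_\ell)\big)_+^q,\qquad(\lambda,p)\ne(\lambda',q).
$$
They are dilations of two fixed, linearly independent functions. Therefore $h_\ell\,a_w(0)^2\lesssim\|[w_z]\|^2$, and (9) gives
$$
|a_w(0)|\lesssim2^{(\ell-L)/2}\|w\|_{(\ell)}\qquad\text{for }w\in V_\ell,\ \ell\ge1. \tag{16}
$$
Let $n:=\lfloor L/2\rfloor$, and let $M_j(w)$ be the mean of $a_w$ over $(0,h_j)$. Define $f:=\sum_{j=1}^{2n}\theta_jM_j$, where $\theta_j:=-1$ for $j\le n$ and $\theta_j:=1$ for $j>n$. For $w\in V_\ell$ with $\|w\|_{(\ell)}=1$, estimate (4) shows
$$
|M_j(w)|\lesssim2^{(j-\ell)/2}\quad(j\le\ell),\qquad|M_j(w)-a_w(0)|\lesssim2^{(\ell-j)/2}\quad(j>\ell).
$$
Thus $|f(w)|\lesssim1+|a_w(0)|\,\big|\sum_{j>\ell}\theta_j\big|$. The last sum vanishes for $\ell=0$, and its modulus is at most $L-\ell$ otherwise. By (16), $\|f\|_{(\ell),*}\lesssim1$ on all levels.

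On each patch adjacent to $z$, use coordinates $(s,t)$ with $z$ at the origin, and put $u:=\min\{2n,-\log_2\max\{s,t\}\}$. Put $u:=0$ on the other patches. Then $u\in H_0^1(\Omega)$, $\|\nabla u\|^2\lesssim n$ and $M_j(u)=j+O(1)$ for $j\le2n$. Hence $f(u)=n^2+O(n)$. By (7), we have $\|u_L\|_A^2\lesssim n$ and
$$
|f(u-u_L)|\lesssim n^{1/2}\sum_{j\le2n}(h_L/h_j)^{1/2}\lesssim n^{1/2}.
$$
So $\|f\|_{A,*}^2\gtrsim L^3$ for large $L$, and Lemma 8(a) gives $\kappa_L\gtrsim L^2$. ∎

**Proof of Theorem 2.** For the lower bound, take the functional (15) with a fixed interval $I$ inside an initial knot span of some interface. It vanishes on $V_0$. By (8), $\|f\|_{(\ell),*}^2\lesssim h_L$ for $\ell\ge1$. As in Step 2 above, $\|f\|_{A,*}\gtrsim1$ for large $L$. Lemma 8(a) gives $\kappa_L\gtrsim2^L/L$.

For the upper bound, use Lemma 11. Let $\bar v_\ell\in V_\ell$ be $\widetilde v_\ell$ with its coefficients on the edges in $\partial\Omega$ set to zero. Then
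$$
h_\ell^{-1}\|v-\bar v_\ell\|+h_\ell^{-1/2}\big(\|v-\bar v_\ell\|_\partial+\|[\bar v_\ell]\|\big)\lesssim\eta_\ell\lesssim1,\qquad\|\bar v_\ell\|_\partial\lesssim1 .
$$
Define $v_\ell$ by multiplying all coefficients of $\bar v_\ell$ on the patch boundaries by $\theta_\ell:=\max\{0,2\ell/L-1\}$. Then $v_L=v$. From (5) and $1-\theta_\ell\le2(L-\ell)/L$, we obtain
$$
\sum_\ell h_\ell^{-2}\|v-v_\ell\|^2\lesssim\sum_\ell\big(\eta_\ell^2+2^\ell(1-\theta_\ell)^2\big)\lesssim2^L/L^2 .
$$
For $\ell\le L/2$, all traces of $v_\ell$ vanish. For $\ell>L/2$, we have $\|w_\ell\|_\partial^2+\|[v_\ell]\|^2\lesssim L^{-2}+h_\ell$. By (8),
$$
\Phi\lesssim2^L/L^2+2^L\big(L^{-1}+2^{-L/2}\big)\lesssim2^L/L .
$$
Lemma 8(b) finishes the proof. ∎

**Proof of Theorem 5.** Let $\langle\cdot\rangle$ denote the distance to the nearest integer. On a segment $J$, the knots of $X_\ell$ are $x_i=x_0+i\lambda h_\ell$ for consecutive integers $i$. If $p=q$, then
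$$
\epsilon_\ell(x_i)=\lambda'\,\langle i\alpha+2^\ell\vartheta\rangle,\qquad\vartheta:=(x_0-y_0)/\lambda'. \tag{17}
$$
If $\alpha=r/n$ in lowest terms, it follows that $J$ is commensurable if and only if $2^\ell n\vartheta\in\mathbb Z$ for some $\ell$. In that case, every $n$-th knot is a common knot on all sufficiently fine levels.

For irrational $\alpha$, let $r/n$ be a convergent of its continued fraction, and let $n'$ be the next denominator. We use the classical facts [7] that $\gcd(r,n)=1$,
$$
\frac1{2n'}<|n\alpha-r|<\frac1{n'},\qquad\mu(\alpha)-1=\limsup\frac{\log n'}{\log n}, \tag{18}
$$
and that $n'\lesssim n$ if $\alpha$ is badly approximable.

*Upper bounds.* Let $N:=2^{\ell-j}$ exceed a suitable constant, and let $I$ have length $h_j$. Since there are only finitely many segments, $I$ contains $M\gtrsim N$ consecutive knots of one segment $J$.

If $J$ is commensurable, then $\Lambda_\ell(I)=\infty$. In every case, $\epsilon_\ell\le1$ gives $\Lambda_\ell(I)\gtrsim N$.

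If $p=q$ and $\alpha$ is irrational, choose the convergent with $n\le M<n'$. The multiples of $r$ run through all residues modulo $n$, and $|\alpha-r/n|<n^{-2}$. So any $n$ consecutive indices contain one with $\langle i\alpha+2^\ell\vartheta\rangle\le2/n$. By (17) and (18),
$$
\Lambda_\ell(I)\gtrsim\lfloor M/n\rfloor\,n^2\gtrsim Nn\gtrsim N^{1+1/(\mu'-1)}
$$
for each fixed $\mu'>\mu(\alpha)$. If $\alpha$ is badly approximable, this also holds for $\mu'=2$.

Consequently, $N^{2p+2}\Lambda_\ell(I)\gtrsim N^{1/\gamma'}$ holds on all interfaces for each fixed $\gamma'>\gamma$, and also for $\gamma'=1/(2p_{\min}+3)$. In cases (b) and (c), it holds for $\gamma'=\gamma$. For (b), note that a non-zero $\gamma_J$ lies in $[1/(2p+4),1/(2p+3)]$, and that these intervals are disjoint for different $p$.

So (2) is satisfied as soon as $N\ge C2^{\gamma'(L-j)}$, which means that $R_j\lesssim2^{\gamma'(L-j)}$. Since $\sum_j(1+j)2^{-\gamma'j}$ converges, Theorem 4 gives $\kappa_L\lesssim2^{\gamma'L}$. If $\gamma=0$, then $R_j\lesssim1$ for all $j$, and Theorem 4 gives (a). This proves all upper bounds.

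*Lower bounds.* Let $j_0$ be fixed. Suppose that $\Lambda_\ell(I)\lesssim2^\ell n$ for some $\ell\ge j_0$, some $n\ge1$ and some interval $I$ of length $h_{j_0}$. For a suitable constant $C$ and $2^L\ge C2^{(2p+3)\ell}n$, neither level $\ell$ nor any coarser level resolves the scale $j_0$. Theorem 4 then gives
$$
\kappa_L\gtrsim2^\ell\qquad\text{whenever}\qquad2^L\ge C\,2^{(2p+3)\ell}\,n. \tag{19}
$$
We apply this to a segment $J$ with $\gamma_J=\gamma>0$.

If $p<q$, then (19) holds with $n=1$ for all large $\ell$. This proves the lower bound in (b).

Next, let $p=q$ and $\alpha=r/m$ in lowest terms. As $J$ is not commensurable, $2^\ell m\vartheta$ is never an integer. Since $\langle2t\rangle=2\langle t\rangle$ for $\langle t\rangle\le1/4$, we have $\langle2^\ell m\vartheta\rangle\ge1/4$ for infinitely many $\ell$. On these levels, (17) gives $\epsilon_\ell\ge\lambda'/(4m)$ throughout $J$. So (19) holds with $n=1$ for infinitely many $\ell$, and the upper limit is at least $1/(2p+3)$.

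Finally, let $p=q$ and let $\alpha$ be irrational. For a convergent $r/n$ with large $n$, choose $\ell$ with $2^\ell\eqsim n'$ such that $J$ contains at least $4n'+1$ knots. Write
$$
n(i\alpha+2^\ell\vartheta)=ir+\varphi(i),\qquad\varphi(i):=i(n\alpha-r)+2^\ell n\vartheta .
$$
Let $i$ run through the real numbers with $x_i\in J$. By (18), $\varphi(i)$ then sweeps an interval of length greater than $2$. This interval contains $[m+\frac14,m+\frac34]$ for some integer $m$. The corresponding values of $i$ form an interval of length between $n'/2$ and $n'$. The corresponding part of $J$ has length $\gtrsim1$, so it contains an interval $I$ of length $h_{j_0}$, with $j_0$ independent of $n$.

For a knot $x_i\in I$, let $k\in\{0,\dots,n-1\}$ be the residue of $ir+m$ modulo $n$. Then
$$
\langle i\alpha+2^\ell\vartheta\rangle\ge\frac{\min\{k,n-1-k\}+1/4}{n}.
$$
Any $n$ consecutive indices have distinct residues, so they contribute $\lesssim n^2$ to $\Lambda_\ell(I)$. Hence $\Lambda_\ell(I)\lesssim nn'\eqsim2^\ell n$. By (19), $\kappa_L\gtrsim n'$ whenever $2^L\ge C(n')^{2p+3}n$. With (18), we obtain
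$$
\limsup_{L\to\infty}\frac{\log\kappa_L}{\log2^L}\ge\limsup\frac{\log n'}{(2p+3)\log n'+\log n}=\gamma_J .
$$
If $\alpha$ is badly approximable, successive denominators have bounded ratios. Every large $L$ then admits a convergent with $n'\eqsim2^{L/(2p+4)}$ and $2^L\ge C(n')^{2p+3}n$. This proves the lower bound in (c). ∎
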